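# The Cost of the Sign Function in Multiplicative Neural Networks, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix optimizers such as Muon and Shampoo, and neural networks that run on encrypted data, must build their non-linearities from sums and products. A polynomial computed with $m$ products has degree at most $2^m$ but only $O(m^2)$ free parameters. How well such polynomials approximate the sign function outside a gap $(-\delta,\delta)$ was recently posed as an open problem. We prove that for every fixed accuracy, the optimal number of products is $\log_2(1/\delta)+O(1)$. For error $\epsilon$, it exceeds $\log_2(1/\delta)$ by between $1$ and $1.58$ times $\log_2\log_2(1/\epsilon)$, up to an absolute additive constant. The count $\log_2(1/\delta)+O(1)$ also suffices for the polar factor and for every bounded function that is Lipschitz on a logarithmic scale. For inverse roots with condition number $\kappa$, the optimal count is $\frac12\log_2\kappa+O(1)$. The construction is one chain of squarings, whose gates amplify small inputs and simultaneously run correction programs for larger ones.

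## 1 Introduction

Several parts of modern deep learning rely on polynomial substitutes for non-smooth functions. Muon replaces a momentum matrix by its polar factor (Jordan et al., 2024), and Shampoo uses inverse matrix roots (Gupta et al., 2018). Encrypted inference reduces comparisons and ReLU activations to the sign function (Cheon et al., 2020; Lee et al., 2020). In these settings, products are much more expensive than linear combinations.

In this work, we ask how many products are needed. Let $E_m(\delta)$ be the least uniform error in approximating $\operatorname{sign}(x)$ on $[-1,-\delta]\cup[\delta,1]$ with $m$ products. Problem 6.3 of Amsel et al. (2026) asks for the asymptotic behavior of $E_m(\delta)$ as a function of $m$ and $\delta$.

The corresponding question for the degree is well understood (Eremenko and Yuditskii, 2007). Constant error needs degree $\Theta(1/\delta)$, and therefore at least $\log_2(1/\delta)-O(1)$ products. However, evaluating the best polynomial by the general method of Paterson and Stockmeyer (1973) takes order $\delta^{-1/2}$ products.

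Compositions of low-degree polynomials are far cheaper. Cheon et al. (2020) attain the optimal logarithmic order. Chen and Chow (2014), Lee et al. (2020) and Amsel et al. (2025) optimize the components of the composition. The optimized cubic and quintic iterations still use over 40% more products than the degree bound as $\delta\to0$. Recent work on Muon also considers other polynomial circuits (Du and Su, 2026; Hu et al., 2026). To our knowledge, no earlier construction comes within an additive constant of the degree bound. That precision is what the question requires: each extra product costs a factor of two in $\delta$, so even the correct leading coefficient would leave the resolvable gap undetermined by an unbounded factor.

Our starting point is the approach of Ben-Shaul et al. (2023), who build on Montanelli et al. (2021). They express a target as a linear combination of dilates of one kernel, and realize a polynomial approximation of each dilate by a chain of multiplication gates. They use a separate chain for each dilate. We arrange for consecutive gates of a *single* chain to act as the dilates, so that each scale costs one product. On a given input, the chain falls almost to zero once it has passed the scale of that input. We use the later gates to compute the corrections that the linear combination needs.

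In this paper, we show that with $\tau=\delta2^m$,
$$c\min(\tau,\tau^{0.63})\le\ln\frac1{E_m(\delta)}\le2.2\,\tau .$$
Thus the error falls from nearly one to nearly zero within a bounded number of products around $m=\log_2(1/\delta)$. The order of $\ln(1/E_m(\delta))$ is determined whenever $\tau$ is bounded. For $\tau\to\infty$, we determine it only up to a power. Table 1 compares the resulting counts with earlier ones.

| Target | Method | # products | Reference |
|---|---|---|---|
| Sign, polar factor | Best polynomial | $O(\delta^{-1/2})$ | Paterson and Stockmeyer (1973) |
| Sign, polar factor | Cubic Newton–Schulz | $\approx3.42\log_2\frac1\delta$ | Classical |
| Sign, polar factor | Optimized cubics | $\approx1.45\log_2\frac1\delta$ | Chen and Chow (2014) |
| Sign, polar factor | Optimized quintics | $\approx1.44\log_2\frac1\delta$ | Amsel et al. (2025) |
| Sign, polar factor | Shared chain | $\log_2\frac1\delta+O(1)$ | This paper |
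| Log-Lipschitz functions | Shared chain | $\log_2\frac1\delta+O(1)$ | This paper |
| Inverse | Scaled Newton | $\log_2\kappa+O(1)$ | Pan and Schreiber (1991) |
| Inverse, inverse roots | Shared chain | $\frac12\log_2\kappa+O(1)$ | This paper |

*Table 1: Products needed for fixed accuracy. The three decimal coefficients are computed from the limiting gains per iteration, which are $3/2$, $3\sqrt3/2$ and about $4.26$.*

## 2 Problem Setup

We work in exact real arithmetic and measure the error uniformly. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1 Target Function Spaces

**The sign function.** For $0<\delta\le1/2$, let $I_\delta=[-1,-\delta]\cup[\delta,1]$. We write $G(\delta,\epsilon)$ for the least number of products needed to approximate the sign function within $\epsilon$ on $I_\delta$.

**Inverse powers.** We approximate $s^{-\gamma}$ on $[1/\kappa,1]$. The relative error of $h$ is $\sup_s|s^\gamma h(s)-1|$.

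**Log-Lipschitz functions.** The class $\mathcal L_\delta(L)$ consists of all $f:I_\delta\to[-1,1]$ with
$$|f(x)-f(y)|\le L\,|\ln(x/y)|\qquad\text{whenever }xy>0 .$$
It contains the sign function. For an absolute constant $L$, it also contains the usual saturating activations at every input scale (Appendix A).

### 2.2 Neural Network Architectures

**Multiplicative neural networks.** We use the activation-free networks of Ben-Shaul et al. (2023), with skip connections, and charge only for products.

**Definition 1 (Multiplicative network).** A network with $m$ gates computes polynomials $y_1,\dots,y_m$ of its input $x$. Each $y_i$ is a product of two linear combinations of $1,x,y_1,\dots,y_{i-1}$. The output is a linear combination of $1,x,y_1,\dots,y_m$.

The output has degree at most $2^m$. More generally, multiplicative depth $m$ allows degree at most $2^m$. Our lower bounds use only this fact, so they apply to depth as well.

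**Definition 2 (Squaring program).** A squaring program with $S$ gates and input vector $z$ computes $q_t=L_t(z,q_1,\dots,q_{t-1})^2$ for $t\le S$, and outputs $L_{S+1}(z,q_1,\dots,q_S)$. The $L_t$ are linear forms without constant terms. The *weight* of the program is the largest $\ell_1$ norm of their coefficient vectors.

Two squarings implement a product, since $4xy=(x+y)^2-(x-y)^2$.

**Matrix computations.** A network acts on the eigenvalues of a symmetric matrix at one matrix product per gate. Our sign networks are compositions of maps $x\mapsto xq(x^2)$. On a rectangular matrix, such a map is $X\mapsto Xq(X^\top X)$. It acts on the singular values with the same number of products. Our upper bounds for the sign function therefore hold for the polar factor, in spectral norm, when the singular values lie in $[\delta,1]$.

## 3 Representation Power of Multiplicative Neural Networks

We first construct a chain that detects the scale of its input. We then run small programs inside this chain, and use them to approximate inverse powers. The remaining results follow from that approximation. Proofs not given here are in Appendix B.

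**The carrier chain.** Time is indexed by negative integers. For $\nu\ge1$, put
$$\ell_\nu=\lceil\log_2(\nu+1)\rceil,\qquad a_\nu=-\sum_{i=1}^\nu\ell_i^4,\qquad a_0=0 .$$
The *window* $W_\nu=[a_\nu,a_{\nu-1})$ contains $\ell_\nu$ *slots*, namely the times $a_\nu+t\ell_\nu^3$ with $0\le t<\ell_\nu$. Fix a large integer $\nu_0$. The chain ends at time $j_*=a_{\lfloor0.9\nu_0\rfloor-1}$.

Let $\beta=1.01$, $T_j=\lceil2\log_\beta|j|\rceil$ and $Z_j=\sum_{t=0}^{T_j}\beta^t$. Given $s\in(0,1]$ and a starting time $-k$, set $v_j=1$ for $j<-k$ and $v_{-k}=1-s$. For $-k\le j<j_*$, set
$$v_{j+1}=(2v_j-b_j+e_j)^2,\qquad b_j=\frac1{Z_j}\sum_{t=0}^{T_j}\beta^tv_{j-t}.\tag{1}$$
The perturbations $e_j$ are *admissible* if they vanish away from slots and, at a slot $j$, have the form
$$e_j=\sum_{1.25j\le i\le j}\alpha_{j,i}v_i,\qquad\sum_i\alpha_{j,i}=0,\qquad\sum_i|\alpha_{j,i}|\le|j|^{-3},$$
with coefficients independent of $s$. The chain uses at most $k$ gates.

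Write $u_j=1-v_j$. The *exit time* $J$ is the first $j$ with $u_j>1/4$.

**Lemma 1.** *Let $\nu_0$ be sufficiently large, and suppose $4^{k+a_{\nu_0}}s>3$. For any admissible perturbations, the following hold.*

*(a) Every $v_j$ lies in $[0,1]$.*

*(b) The exit time exists, $J<a_{\nu_0}$, and $1/8\le4^{J+k}s\le3$. Moreover, $u_j\le6\cdot4^{j-J}$ for $j\le J$.*

*(c) If $g<j_*$ is a slot in $W_\mu$ and $g-J\ge\ell_\mu^4$, then $v_i\le8^{-|J|}$ for $g-T_g\le i\le g$.*

Before the exit, $b_j$ is close to one, and (1) amplifies like the Chebyshev map $v\mapsto(2v-1)^2$. After the exit, the delayed average $b_j$ shuts the chain down. The values in between oscillate, so a direct linear readout is too imprecise for our purposes. The next lemma locates the exit with a program much shorter than the interval it inspects.

**Lemma 2.** *Let $1<\lambda\le2$, and let $w\ge2$ be an integer. There is a squaring program with $O(\log^2w)$ gates and weight $w^{O(1)}$ that computes a polynomial*
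$$\Pi(z_\circ,z_0,\dots,z_w,z_\bullet)=z_\bullet\,Y(z_\circ,z_0,\dots,z_w)$$
*with the following property. Suppose that $z_\circ=1$ and $z_0,\dots,z_w\in[0,1]$. Suppose that $I\in\{0,\dots,w\}$ satisfies $z_i\le6\cdot4^{i-I}$ for $i\le I$, and that $z_I>1/4$ or $I=w$. Then*
$$c_\lambda\lambda^I\le Y\le4\lambda^I,\qquad c_\lambda=\Big(26+\frac2{\lambda-1}\Big)^{-1}.$$

**Running programs inside the chain.** Every window needs its own program, and we cannot afford even one extra gate per window. We therefore run each program at small amplitude in the slots of a later window. Put
$$a_\nu^-=a_{\lceil1.1\nu\rceil},\qquad\bar a_\nu=a_{\lfloor0.95\nu\rfloor},\qquad a_\nu^+=a_{\lfloor0.9\nu\rfloor}.$$
For large $\nu$, we have $a_\nu^-<a_\nu<a_{\nu-2}<\bar a_\nu<a_\nu^+$.

**Lemma 3.** *Fix $C_1$, and let $\nu_0$ be sufficiently large. For each $\nu\ge\nu_0$, let $\Pi_\nu$ be a squaring program with at most $C_1\log^2\ell_\nu$ gates and weight at most $\nu$. Let each coordinate of its input $z^\nu$ be a difference $v_i-v_{i'}$ with $i,i'\in[a_\nu^-,a_\nu^+]$.*

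*There are admissible perturbations and linear combinations $O_\nu$ of the $v_j$, all but finitely many of them zero, with the following properties for every $s$ as in Lemma 1.*

*(a) $|O_\nu|\le2^{\sqrt\nu}$.*

*(b) If $J<\bar a_\nu$ and $\|z'\|_\infty\le1$, then*
$$|O_\nu-\Pi_\nu(z')|\le2^{\sqrt\nu}\big(\|z^\nu-z'\|_\infty+8^{-|J|}\big).$$

Scaling signals down and reading them with large coefficients is familiar from approximate bilinear algorithms (Bini, 1980). The difficulty here is that $O_\nu$ is meaningless on inputs that exit too late. On those inputs, however, an inverse power is large enough to absorb the bound in (a).

**Approximation of inverse powers.** Combining the three lemmas gives our main construction.

**Theorem 1.** *For every $\gamma\in(0,1/2]$ there are $c,C>0$ such that the following holds. For each $\kappa\ge1$, there is a network $h$ with at most $\frac12\log_2\kappa+C$ gates that satisfies*
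$$c\le s^\gamma h(s)\le1\qquad\text{for all }s\in[1/\kappa,1].$$

A constant-factor approximation can be refined by Newton's method at a cost independent of $\kappa$.

**Theorem 2.** *Fix an integer $p\ge1$. Let $\kappa\ge4$ and $0<\epsilon\le1/(2p^2)$. The least number $m$ of gates needed to approximate $s^{-1/p}$ on $[1/\kappa,1]$ with relative error $\epsilon$ satisfies*
$$\log_2\log_2\tfrac1\epsilon-C_p\;\le\;m-\tfrac12\log_2\kappa\;\le\;C_p\big(1+\log_2\log_2\tfrac1\epsilon\big).$$

**Approximation of log-Lipschitz functions.** The same chain serves targets that behave differently at every scale.

**Theorem 3.** *For every $L\ge0$ and $\epsilon\in(0,1/2]$ there is a constant $C$ such that, for all $\delta\in(0,1/2]$, every $f\in\mathcal L_\delta(L)$ can be approximated within $\epsilon$ on $I_\delta$ with at most $\log_2(1/\delta)+C$ gates. Some member of the class needs at least $\log_2(1/\delta)-2$ gates.*

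**Approximation of the sign function.** For the lower bounds we use a classical property of the Chebyshev polynomial $\mathsf T_n$ (Rivlin, 1990). If $R$ is a real polynomial of degree at most $n$, then $|R(x)|\le|\mathsf T_n(x)|\max_{[-1,1]}|R|$ for real $|x|\ge1$.

Suppose $P$ has degree at most $n$, $P(0)=0$, and $P([\delta^2,1])\subseteq[A^2,B^2]$ with $0<A<B$. Apply the property to $1-2P/(A^2+B^2)$ after mapping $[\delta^2,1]$ onto $[-1,1]$. This gives
$$\frac{B^2+A^2}{B^2-A^2}\le\mathsf T_n\Big(\frac{1+\delta^2}{1-\delta^2}\Big).$$
Since $\mathsf T_n((r+r^{-1})/2)=(r^n+r^{-n})/2$, we obtain, for $\delta\le1/2$,
$$\frac{B-A}{B+A}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^n\ge e^{-2.2\delta n}.\tag{2}$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for all $\delta,\epsilon\in(0,1/2]$ and all integers $m\ge0$.*

*(a) The optimal number of gates satisfies*
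$$\log_2\log_2\tfrac1\epsilon-2\;\le\;G(\delta,\epsilon)-\log_2\tfrac1\delta\;\le\;1.58\log_2\log_2\tfrac1\epsilon+C .$$

*(b) With $\tau=\delta2^m$, we have $c\min(\tau,\tau^{0.63})\le\ln(1/E_m(\delta))\le2.2\,\tau$.*

*Proof.* Suppose a network with $m$ gates has error at most $E\in(0,1)$. The odd part $p$ of its output also has error at most $E$. The polynomial $P(s)=p(\sqrt s)^2$ has degree at most $2^m$ and vanishes at zero. By (2) with $A=1-E$ and $B=1+E$, we get $\ln(1/E)\le2.2\,\delta2^m$. This proves the left inequality in (a) and the right inequality in (b).

For the construction, let $\delta_0\in(0,1]$. Take $h$ from Theorem 1 with $\gamma=1/2$ and $\kappa=2/\delta_0^2$, and set
$$p_0(x)=\frac x{\sqrt2}\,h\Big(\frac{x^2+\delta_0^2}2\Big).$$
This odd polynomial uses at most $\log_2(1/\delta_0)+C_0$ gates, and
$$c\min(1,x/\delta_0)\le p_0(x)\le1\qquad(0\le x\le1).\tag{3}$$

First take $\delta_0=\delta$. The Newton–Schulz map $y\mapsto y(3-y^2)/2$ preserves $[0,1]$ and replaces $w=1-y^2$ by at most $w^2$. Starting from $y=p_0(x)$, a constant number of steps gives $w\le1/4$ for all $x\in[\delta,1]$.

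We continue with the ninth-order iteration of Björck and Bowie (1971). It is $y\mapsto yR(w)$, where $R$ is the degree-eight Taylor polynomial of $(1-w)^{-1/2}$. The Taylor coefficients are positive and decreasing, so $0\le1-yR(w)\le w^9$. The new value $w'$ therefore satisfies $2w'\le(2w)^9$. After $t$ steps, the error is at most $2^{-9^t}$.

Each step takes five gates, because $R(w)$ can be computed from $w$ with three (compare Sastre, 2018). To see this, choose a real quartic $Q=q_4w^4+\cdots$ with $\deg(R-Q^2)\le3$. Two gates give $w^2$ and $Q$. For a suitable real $b$, the polynomial
$$(Q+w^2+bw)(Q-w^2-bw)+Q/q_4$$
differs from $R$ by a polynomial of degree at most two. Since $5/\log_29<1.58$, part (a) follows.

For large $\tau$, part (a) gives $\ln(1/E_m(\delta))\ge c\tau^{0.63}$. It remains to prove $\ln(1/E_m(\delta))\ge c\min(1,\tau)$. If $m\ge C_0$, this follows from (3) with $\delta_0=2^{C_0-m}$. If $m<C_0$, use the polynomial $x$, whose error is $1-\delta$. ∎

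Theorem 4 also bounds the cost of replacing a ReLU by products. The polynomial $p$ built for (a) is odd and preserves $[0,1]$. Hence $x(1+p(x))/2$ is within $\delta+\epsilon|x|$ of $\max(0,x)$ on all of $[-1,1]$, at the cost of one more gate.

## 4 Conclusions

Earlier work determined the degree needed to approximate the sign function, and optimized iterations built from low-degree polynomials. We showed that at fixed accuracy, the degree bound gives the true number of products up to an additive constant. The same is true for inverse roots and for the class of log-Lipschitz functions.

Two limitations remain. We place the coefficient of $\log_2\log_2(1/\epsilon)$ between $1$ and $1.58$, but do not determine it. Our additive constant is also astronomically large, and the hosted programs need very high precision. The results describe the complexity of these problems and do not yield a practical replacement for current iterations.

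## A Examples

**Example 1.** Two classical chains explain the form of (1). Starting from $1-s$, plain squaring gives $(1-s)^{2^n}\approx e^{-2^ns}$. This kernel decays, but each gate dilates it only by two. With $s=\sin^2\theta$, the Chebyshev map $v\mapsto(2v-1)^2$ gives $\cos^2(2^n\theta)$. Each gate now dilates small $s$ by four, but the kernel never decays. Recurrence (1) obtains decay and loses only a constant factor in the total dilation.

**Example 2.** Let $\phi:\mathbb R\to[-1,1]$ be locally Lipschitz, with $|x\phi'(x)|\le L$ almost everywhere. Then $x\mapsto\phi(Rx)$ belongs to $\mathcal L_\delta(L)$ for every $R>0$. This covers the hyperbolic tangent, the logistic function, the Gaussian distribution function and clipping to $[-1,1]$. The constant in Theorem 3 does not depend on $R$.

## B Proofs

Every time index in the chain satisfies $|j|\ge|j_*|\ge\nu_0/2$. We may therefore use any inequality that holds for all large $|j|$ or $\nu$. The choice of $\nu_0$ never depends on $s$ or $k$. In particular,
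$$j^2\le Z_j\le103j^2,\qquad0\le T_j-T_{j+1}\le1,\qquad|a_\nu|\sim\nu\log_2^4\nu .$$

### Proof of Lemma 1

Put $d_j=1-b_j$, which is a weighted average of $u_{j-T_j},\dots,u_j$.

*Before the exit.* We show inductively that if no exit occurs before time $j\ge-k$, then $u_j\in(0,1]$ and $u_i\le u_{i+1}/2$ for all $i<j$. This holds at $j=-k$. If it holds at $j$, then
$$d_j\le3u_j/j^2,\qquad|e_j|\le u_j/|j|^3.\tag{4}$$
The second bound uses $\sum_i\alpha_{j,i}=0$.

Suppose also that $u_j\le1/4$. With $\xi=2u_j-d_j-e_j$, we have $u_{j+1}=\xi(2-\xi)\le1$ and $|\xi-2u_j|\le4u_j/j^2$. Hence
$$1-\frac2{j^2}-1.01u_j\le\frac{u_{j+1}}{4u_j}\le1+\frac2{j^2}.$$
In particular $u_{j+1}\ge2u_j$, which continues the induction.

The values $u_i$ before the exit sum to at most $1/2$, and $\sum_j2/j^2\le0.01$. Multiplying the ratios gives
$$\tfrac13\,4^{j+k}s\le u_j\le2\cdot4^{j+k}s$$
from time $-k$ up to and including the exit. At $j=a_{\nu_0}$ the left side exceeds one, so the exit occurs earlier. Since $1/4<u_J\le1$, part (b) follows.

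*One step after the exit.* Suppose that all values up to time $j$ lie in $[0,1]$, and that
$$u_j\ge0.96d_j,\qquad|e_j|\le0.02d_j.\tag{5}$$
Then $-(1-0.98d_j)\le2v_j-b_j+e_j\le1-0.9d_j$. Therefore
$$1\ge u_{j+1}\ge\varphi(d_j),\qquad\varphi(y)=0.9y(2-0.9y).\tag{6}$$
On $[0,1]$, the function $\varphi$ is increasing and $\varphi(y)\ge0.99y$. On $[0,0.98]$, it satisfies $\varphi(y)\ge1.006y$. Since $Z_j\le1+\beta Z_{j+1}$,
$$d_{j+1}\le\frac{u_{j+1}+\beta Z_jd_j}{Z_{j+1}}\le0.001u_{j+1}+1.021d_j\le\frac{u_{j+1}}{0.96}.$$
Thus the first condition in (5) holds at time $j+1$.

*Induction after the exit.* Put
$$T=T_J,\qquad p(j)=\Big\lfloor\frac{j-J}{T+1}\Big\rfloor,\qquad y_p=\min\Big(0.98,\frac{1.006^p}{4Z_J}\Big).$$
There is an $F=O(\log^2|J|)$ such that $y_{p(j)}=0.98$ for $j\ge J+F-1$, and $F\le|J|/2$.

We claim that for every $j\ge J$, all values up to time $j$ lie in $[0,1]$, $u_j\ge0.96d_j$, and $d_j\ge y_{p(j)}$. At $j=J$, this follows from (4) and $u_J>1/4$.

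The bound $d_j\ge y_{p(j)}$ implies the second condition in (5). Indeed, for $j\le J+F$ we have $|e_j|\le8|J|^{-3}\le0.02y_0$, and afterwards $d_j\ge0.98$. So if the claim holds through time $j$, then (6) gives $u_{i+1}\ge y_{p(i)+1}$ for $J\le i\le j$. Only the lower bound on $d_{j+1}$ remains to be checked.

- If $j+1-T_{j+1}\le J$, then $p(j+1)=0$ and $d_{j+1}\ge u_J/Z_{j+1}\ge y_0$.
- Otherwise, $d_{j+1}$ averages values $u_{i+1}$ with $i\ge\max(J,j-T)$. These indices satisfy $p(i)+1\ge p(j+1)$, so $d_{j+1}\ge y_{p(j+1)}$.

This proves the claim and part (a). It also gives
$$v_j\le0.02\qquad(j\ge J+F).\tag{7}$$

*Part (c) when $|J|\le g^2$.* Write $\ell=\ell_\mu$. Since $|g|\le2^\ell\ell^4$, we have $F=O(\ell^2)\le\ell^4-\ell^3$. Thus (7) holds on $[g-\ell^3,g]$. Let $T'=O(\ell)$ be the largest $T_j$ on this interval.

The interior of the interval contains no slot, so there
$$4v_{j+1}\le\Big(4\max_{j-T_j\le i\le j}v_i\Big)^2 .$$
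By induction on $p$, we get $4v_j\le0.08^{2^p}$ for $g-\ell^3+p(T'+1)\le j\le g$. On $[g-T_g,g]$ we may take $p\ge c\ell^2$. Since $|J|\le4^\ell\ell^8$, the resulting bound is below $8^{-|J|}$.

*Part (c) when $|J|>g^2$.* Let $M(r)=\max\{v_i:-r\le i\le j_*\}$. By (7), $9M(|J|/2)\le0.18$.

If $|j+1|\le r/1.3$, then the right side of (1) involves only times $i\ge-r$. Hence
$$9M(r/1.3)\le(9M(r))^2\qquad(1.3|j_*|\le r\le|J|/2).$$
Starting at $r=|J|/2$, apply this $p=\lfloor\log_{1.3}(\sqrt{|J|}/4)\rfloor$ times. Since $\log_{1.3}2>2.6$, we have $2^p\ge c|J|^{1.3}$. It follows that $M(2\sqrt{|J|})\le8^{-|J|}$. Finally, $|g|+T_g\le2\sqrt{|J|}$. ∎

### Proof of Lemma 2

We invert exponential sums of increasing steepness, using each inverse to initialize the next. The idea resembles cooling schedules for partition functions (Štefankovič et al., 2009).

Let $n=\lceil\log_2w\rceil$. For $0\le t\le n$, put
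$$\lambda_t=\lambda^{2^{t-n}},\qquad A_t=\lambda_t^{-w}z_\circ+\sum_{i=0}^w\lambda_t^{-i}z_i .$$
Consider an input satisfying the hypotheses. In $\lambda_t^IA_t$, the first term contributes at most $1$, and the terms with $i\le I$ contribute at most $12$. Thus
$$\frac14\le\lambda_t^IA_t\le13+\min\Big(w,\frac1{\lambda_t-1}\Big).\tag{8}$$
Put $D=w+13$. Since $\lambda_0^w\le2$ and $\lambda_{t+1}=\lambda_t^2$,
$$\frac18\le A_0\le D,\qquad\frac1{4D^2}\le\frac{A_{t+1}}{A_t^2}\le16D .$$

We compute $Y_t$ with $1/2\le A_tY_t\le1$, by induction on $t$. Start from $y=z_\circ/(16D)$ if $t=0$, and from $y=Y_{t-1}^2/(16D)$ otherwise. In both cases,
$$\frac1{256D^3}\le A_ty\le1 .$$
The update $y\mapsto2y-A_ty^2$ squares $1-A_ty$. After $N=\lceil\log_2(256D^3)\rceil$ updates, this quantity lies in $[0,1/e]$. We call the result $Y_t$.

Set $Y=Y_n$ and multiply it by $z_\bullet$. The bounds on $Y$ follow from (8). There are $O(nN)=O(\log^2w)$ products, each implemented by two squarings. Every linear form used has no constant term and has $\ell_1$ norm $O(2^N+w)$. ∎

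### Proof of Lemma 3

*Construction.* We host $\Pi_\nu$ in the window $W_\mu$ with $\mu=\lfloor0.9\nu\rfloor$. Each window hosts at most two programs, and each of these has $S\le\ell_\mu/2$ gates. We can therefore give each program its own slots $g_1<\dots<g_S$.

Let $L_1,\dots,L_{S+1}$ be the linear forms of $\Pi_\nu$, and let $\theta_t=\nu^{-5\cdot3^t}$. Define
$$Q_t=\frac{v_{g_t+1}-v_{g_t}}{\theta_t^2},\qquad e_{g_t}=\theta_tL_t(z^\nu,Q_1,\dots,Q_{t-1}),\qquad O_\nu=L_{S+1}(z^\nu,Q_1,\dots,Q_S).$$
All other perturbations are zero. For large $\nu$, every time involved precedes $-k$, so $O_\nu=0$.

*Admissibility.* Each $e_{g_t}$ is a combination of differences, so its coefficients sum to zero. Their $\ell_1$ norm is at most
$$2\nu\theta_t\theta_{t-1}^{-2}=2\nu\theta_{t-1}\le2\nu^{-4}\le|g_t|^{-3}.$$
The times involved lie in $[a_\nu^-,g_t]$, and $a_\nu^-/g_t\to11/9<1.25$. The perturbations are thus admissible, and Lemma 1 applies.

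*Part (a).* Put $B=\theta_S^{-2}$ and $K=(11\nu^2B)^{S+1}$. Since $S=O((\log\log\nu)^2)$, we have $\log K=\nu^{o(1)}$, and so $K\le2^{\sqrt\nu}$. Lemma 1(a) gives $\|z^\nu\|_\infty\le1$ and $|Q_t|\le B$. Hence $|O_\nu|\le\nu B\le K$.

*Part (b).* Put $\eta=8^{-|J|}$. Since $J<\bar a_\nu\le a_{\mu+1}$, Lemma 1(c) applies to every slot $g$ of $W_\mu$. At such a slot, $|2v_g-b_g|\le2\eta$, $v_g\le\eta$ and $|e_g|\le1$. By (1), $|v_{g+1}-v_g-e_g^2|\le9\eta$, that is,
$$\big|Q_t-L_t(z^\nu,Q_1,\dots,Q_{t-1})^2\big|\le9B\eta .$$

Let $q_t$ be the gate values of the exact program on input $z'$. By induction, $|q_t|\le\nu^{2^{t+1}-2}\le B$. Let $\Delta_t$ be the maximum of $\|z^\nu-z'\|_\infty$ and the numbers $|Q_i-q_i|$ with $i\le t$. Then
$$\Delta_t\le2\nu^2B\,\Delta_{t-1}+9B\eta,$$
so $\Delta_t+\eta\le11\nu^2B(\Delta_{t-1}+\eta)$. The two outputs differ by at most $\nu\Delta_S\le K(\Delta_0+\eta)$. ∎

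### Proof of Theorem 1

Let $\lambda=4^\gamma$. For $\nu\ge\nu_0$, let $\Pi_\nu$ be the program of Lemma 2 with $w=a_{\nu-2}-a_\nu\le2\ell_\nu^4$. Give it the inputs
$$z_\circ=v_{a_\nu^-}-v_{a_\nu^+},\qquad z_i=v_{a_\nu^-}-v_{a_\nu+i},\qquad z_\bullet=v_{a_{\nu-1}}-v_{a_\nu^+}.$$
These programs meet the requirements of Lemma 3 for large $\nu_0$. Take
$$k=\lceil\log_4\kappa\rceil+|a_{\nu_0}|+1,$$
so that Lemma 1 applies to every $s\in[1/\kappa,1]$. The linear combination
$$H=\sum_{\nu\ge\nu_0}\lambda^{a_\nu}O_\nu$$
is the output of a network with at most $k$ gates. We show that $H$ is comparable to $\lambda^J$. Put $\eta=8^{-|J|}$, and consider three cases for each $\nu$.

*Case 1: $J\ge\bar a_\nu$.* Here $J-a_\nu\ge\nu/20$. By Lemma 3(a),
$$\lambda^{a_\nu}|O_\nu|\le2^{\sqrt\nu}\lambda^{-\nu/20}\lambda^J .$$

*Case 2: $J\le a_\nu$.* Lemma 1(c) applies to the slots $a_{\nu-1}$ and $a_\nu^+$, so $|z_\bullet|\le\eta$. Let $z'$ be $z^\nu$ with $z_\bullet$ replaced by zero. Then $\Pi_\nu(z')=0$. Since $\lambda\le2$ and $|J|\ge\nu$, Lemma 3(b) gives
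$$\lambda^{a_\nu}|O_\nu|\le2\cdot2^{\sqrt\nu}\eta\le2\cdot2^{\sqrt\nu}4^{-\nu}\lambda^J .$$

*Case 3: $a_\nu<J<\bar a_\nu$.* Take
$$z'=(1,u_{a_\nu},\dots,u_{a_{\nu-2}},v_{a_{\nu-1}}).$$
By Lemma 1, $u_{a_\nu^-}\le6\cdot4^{-\nu/10}$ and $v_{a_\nu^+}\le\eta\le4^{-\nu/10}$. Hence $\|z^\nu-z'\|_\infty\le7\cdot4^{-\nu/10}$, and
$$\lambda^{a_\nu}|O_\nu-\Pi_\nu(z')|\le8\cdot2^{\sqrt\nu}4^{-\nu/10}\lambda^J .$$
By Lemma 1(b), the input $z'$ satisfies the hypotheses of Lemma 2 with $I=\min(J,a_{\nu-2})-a_\nu$. The main term $H_\nu=\lambda^{a_\nu}\Pi_\nu(z')$ therefore satisfies
$$c_\lambda v_{a_{\nu-1}}\lambda^{\min(J,a_{\nu-2})}\le H_\nu\le4\lambda^{\min(J,a_{\nu-2})}.$$

*Summation.* The main terms are nonnegative. At most two of them have $a_{\nu-2}\ge J$, and the others are bounded by a geometric series. Their sum is at most $C\lambda^J$.

Now consider the $\nu$ with $a_{\nu-1}<J\le a_{\nu-2}$. It exceeds $\nu_0$, falls under Case 3, and has $v_{a_{\nu-1}}\ge3/4$. The main terms thus sum to at least $\frac34c_\lambda\lambda^J$.

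All remaining contributions total at most
$$8\lambda^J\sum_{\nu\ge\nu_0}2^{\sqrt\nu}\lambda^{-\nu/20}$$
in absolute value. This is at most $\frac14c_\lambda\lambda^J$ once $\nu_0$ is large in terms of $\lambda$.

So $c\lambda^J\le H\le C\lambda^J$. By Lemma 1(b), $\lambda^{J+k}$ is comparable to $s^{-\gamma}$. A constant multiple of $\lambda^kH$ is the required network. ∎

### Proof of Theorem 2

Theorem 1 gives $y$ with $t=sy^p\in[c,1]$. For $p=1$, we square the network for $\gamma=1/2$. The update $y\mapsto y(1+(1-t)/p)$ takes $O(p)$ gates. The new value $t'$ satisfies
$$t(2-t)\le t'\le te^{1-t}\le1,$$
so $1-t'\le(1-t)^2$. After $\log_2\log_2(1/\epsilon)+C_p$ updates, $0\le1-s^{1/p}y\le1-t\le\epsilon$.

Conversely, let $y$ have $m$ gates and relative error at most $\epsilon$. The polynomial $P=sy^p$ has degree at most $(p+1)2^m$. Apply (2) with $\delta=\kappa^{-1/2}$, $A=(1-\epsilon)^{p/2}$ and $B=(1+\epsilon)^{p/2}$. Here
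$$\frac{B-A}{B+A}=\tanh\Big(\frac p2\operatorname{artanh}\epsilon\Big)\le p\epsilon\le\sqrt\epsilon .$$
Hence $2.2(p+1)2^m\ge\frac12\sqrt\kappa\ln(1/\epsilon)$. ∎

### Proof of Theorem 3

The lower bound is Theorem 4(a), whose proof uses only Theorem 1 and (2).

For the upper bound, put $s=x^2$ and $t=\log_2(1/|x|)$. Splitting $f$ into even and odd parts gives
$$f(x)=F_+(t)+\operatorname{sign}(x)F_-(t),$$
where $F_\pm$ are $L$-Lipschitz and bounded by one. Extend both to $\mathbb R$ by their endpoint values.

Run the network of Theorem 1 once, with $\gamma=1/2$ and $\kappa=\delta^{-2}$. From $xh(x^2)$, a constant number of further gates gives the sign function to any fixed accuracy. It remains to approximate $F(t)$, for $F\in\{F_+,F_-\}$, with a constant number of further gates. Fix a large integer $P$. The constants $c,C$ below are absolute.

*A partition of unity.* Put $\omega_n=2^{-n}u_{n-k}$ for $0\le n\le k+j_*$. By Lemma 1,
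$$|J+k-t|\le2,\qquad0\le\omega_n\le C2^{-t}2^{-|n-t|},\qquad\omega_{J+k}\ge c2^{-t}.$$
The sum $A=\sum_n\omega_n$ is therefore comparable to $1/h(s)$. Starting from a constant multiple of $h(s)$, we apply $O(\log P)$ updates $y\mapsto2y-Ay^2$ to reach $1-2^{-P}\le Ay\le1$. The weights $\pi_n=y\omega_n$ then satisfy
$$0\le\pi_n\le C2^{-|n-t|},\qquad\pi_{J+k}\ge c,\qquad1-2^{-P}\le\sum_n\pi_n\le1 .$$
Any fixed linear combination of the $\pi_n$ costs one gate.

*Local coordinates.* For each residue $r$ modulo $P$, let $N_r(n)$ be an integer congruent to $r$ that is nearest to $n$. With six gates, compute
$$\sigma_r=s\Big(\sum_n\pi_n4^{N_r(n)/16}\Big)^{16}.$$
Since $|N_r(n)-n|\le P/2$, every $\sigma_r$ lies in the fixed interval $U=[c2^{-P},C2^P]$.

Suppose that $n_0\equiv r$ and $|n_0-t|\le P/8$. If $|n-t|\le P/4$, then $N_r(n)=n_0$. If $|n-t|>P/4$, then $4^{(N_r(n)-n_0)/16}\le2^{5|n-t|/8}$. Summing against the bound on $\pi_n$ gives
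$$\sigma_r=4^{n_0-t}\big(1+O(2^{-P/16})\big).\tag{9}$$

*Local polynomials.* The functions $\sigma\mapsto F(n-\log_4\sigma)$ are bounded and Lipschitz on $U$, uniformly in $n$. Their Bernstein polynomials $\Phi_n$, of some degree $D=D(L,P)$, approximate them within $1/P$ and are bounded by one on $U$. We output
$$\sum_n\pi_n\,\Phi_n(\sigma_{n\bmod P}).$$
Grouping the terms by residue and by power of $\sigma_r$ shows that this costs $O(PD)$ gates.

The indices with $|n-t|>P/8$ have total weight $O(2^{-P/8})$. For the others, (9) gives $n-\log_4\sigma_{n\bmod P}=t+O(2^{-P/16})$. The output therefore differs from $F(t)$ by at most
$$1/P+C(L+1)2^{-P/16}.$$
Choosing $P$ large in terms of $L$ and $\epsilon$ completes the proof. ∎
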